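# Exact Minimax Regret of Empirical Bayes Predictive Densities under α–divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a data-driven predictive density in a heteroskedastic Gaussian model can approach an oracle that knows the means up to permutations among coordinates with equal variances. Risk is measured by $\alpha$-divergence, on the logarithmic scale on which it is additive. For bounded means and every $\alpha<1$ we determine the minimax regret, including its constant. A group of $n$ coordinates with future-to-past variance ratio $r$ contributes
$$\frac{1+o(1)}{2(1-\alpha)}\,\log\Big\{1+\frac{(1-\alpha)^2}{4r}\Big\}\Big(\frac{\log n}{\log\log n}\Big)^2 .$$
One predictive density attains this value for all $\alpha<1$ and all bounds on the means. For every $\alpha>1$ the minimax regret is linear in the dimension, so the oracle cannot be mimicked. Outside Kullback–Leibler loss, the Bayes rule for the empirical distribution of the means can have linear regret, and we identify the prior that replaces it. For $\alpha<1$, arbitrary bounded variances and means with bounded second moment, the best prior can be matched with regret $n^{1/3}$ up to logarithms, and this power is optimal.

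**MSC2020 subject classifications:** Primary 62C25, 62C12; secondary 62C20.

**Keywords:** predictive density, $\alpha$-divergences, compound decisions, empirical Bayes, minimax regret.

## 1 Introduction

A predictive density estimate (prde) forecasts the whole distribution of a future observation. When many Gaussian quantities are forecast together, shrinkage improves such forecasts much as it improves point estimates. Komaki [12] and George et al. [5] showed this for Kullback–Leibler (KL) loss, and Ghosh et al. [7] and Maruyama et al. [14] for $\alpha$-divergences. Xu and Zhou [20] learned the amount of shrinkage from the data under KL loss.

George, Mukherjee and Yano [6], following Xie et al. [19], took up the heteroskedastic problem for general $\alpha$. They tune a normal prior by risk estimation, compare it with the best normal prior on a logarithmic risk scale, and state an $O(\sqrt n)$ bound for the total gap. Their argument controls the risk function evaluated at the estimated hyper-parameters, which they distinguish from the risk of the tuned prde. All our bounds concern the latter.

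Behind this comparison stands the question of Robbins [17]. Can one do nearly as well as an oracle that is given the empirical distribution of the means and may use any rule? For point estimation under quadratic loss the answer is yes. With bounded means, Jiang and Zhang [11] obtained total regret $O(\log^5 n)$. Polyanskiy and Wu [16] proved a lower bound of order $(\log n/\log\log n)^2$, and Chen and Wu [3] matched this order for i.i.d. means. The permutation-invariant oracle of Hannan and Robbins [10] is compared with the coordinate-wise oracle in [8, 9, 13]. These results concern point estimates and determine at most the order of the regret. We know of no earlier counterpart for joint prdes under $\alpha$-divergences.

Here we answer Robbins' question for prdes and every $\alpha\ne1$. For $\alpha<1$, which includes KL and Hellinger loss, we find the exact asymptotic minimax regret against the permutation-invariant oracle. The constant does not depend on the range of the means. For $\alpha>1$, which includes Pearson's $\chi^2$ loss, no prde has sublinear regret. The remaining value $\alpha=1$ is the quadratic estimation problem.

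For $\alpha\neq\pm1$ the risk is an exponential moment, so it is governed by atypical samples. This changes both the target and the method of empirical Bayes. The empirical distribution of the means must be replaced by the solution of a fixed-point equation, and the marginal likelihood by a nonlinear version of it. Our prde averages over all priors that this likelihood cannot rule out. Its regret is determined by the number of distinguishable forecasts that are compatible with the same past data.

## 2 Predictive Set-up

**Predictive Sequence Model.** We observe $X_i\sim N(\theta_i,\sigma_i^2)$ and predict $Y_i\sim N(\theta_i,\nu_i^2)$, $i=1,\dots,n$. All variables are independent and $\boldsymbol\theta$ is a fixed unknown vector. The $\sigma_i,\nu_i$ are known and lie in a fixed interval $[1/V,V]$. Put $r_i=\nu_i^2/\sigma_i^2$, and let $p_{\boldsymbol\theta}$ be the density of $\boldsymbol Y$. A prde is any conditional density $\hat p(\boldsymbol y|\boldsymbol x)$ on $\mathbb R^n$.

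**Loss Function.** Let $a=(1+\alpha)/2$ and $b=(1-\alpha)/2$. For $\alpha\ne\pm1$ the $\alpha$-divergence risk is $R_{n,\alpha}=(1-A)/(ab)$, where
$$A(\boldsymbol\theta,\hat p)=\mathbb E_{\boldsymbol\theta}\{\hat p(\boldsymbol Y|\boldsymbol X)/p_{\boldsymbol\theta}(\boldsymbol Y)\}^a .$$
As in [6], we compare prdes through the increasing transform
$$\mathcal R(\boldsymbol\theta,\hat p)=-(ab)^{-1}\log\{1-ab\,R_{n,\alpha}(\boldsymbol\theta,\hat p)\}.$$
For $\alpha=-1$, $\mathcal R$ is the KL risk and $A=1$. In all cases $\mathcal R$ is nonnegative and additive over product prdes.

For a probability measure $Q$ and a random variable $W$, write
$$\Phi_s^Q(W)=-s^{-1}\log \mathbb E_Qe^{-sW},\qquad \Phi^Q_0(W)=\mathbb E_QW .$$
By Jensen's inequality, $\Phi_s^Q$ is nonincreasing in $s$. For every $\alpha\ne1$ we have $\mathcal R=b^{-1}\Phi_a^{P_{\boldsymbol\theta}}\{\log(p_{\boldsymbol\theta}/\hat p)\}$.

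**Bayes prdes.** Let $\phi(\cdot\,;\tau)$ be the $N(0,\tau)$ density. If the means are i.i.d. from $\pi$, the Bayes prde [4] is $\hat p_\pi=\prod_i\hat p_{\pi,i}$, where
$$\hat p_{\pi,i}(y|x)\propto\Big\{\int\phi(x-\theta;\sigma_i^2)\,\phi^b(y-\theta;\nu_i^2)\,\pi(d\theta)\Big\}^{1/b}.\tag{2.1}$$
This is well defined if $b>0$ or if $\pi$ has compact support. Normal priors give the shrinkage class of [6].

**Oracle and Regret.** Partition the coordinates into $J$ groups on which $(\sigma_i,\nu_i)$ is constant. Group $j$ has size $n_j$ and variance ratio $r_{(j)}$. Call a prde *invariant* if it is unchanged when $\boldsymbol x$ and $\boldsymbol y$ undergo the same permutation within groups. Define
$$\mathcal R^*(\boldsymbol\theta)=\inf_{\hat p\text{ invariant}}\mathcal R(\boldsymbol\theta,\hat p),\qquad \mathrm{Reg}_\alpha(M)=\inf_{\hat p}\sup_{\boldsymbol\theta\in[-M,M]^n}\{\mathcal R(\boldsymbol\theta,\hat p)-\mathcal R^*(\boldsymbol\theta)\}.$$
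The oracle chooses its rule knowing $\boldsymbol\theta$. It does at least as well as every $\hat p_\pi$. It may also use non-product densities and exploit any dependence of the means on the variances.

## 3 The Oracle Prior and its Calibration

We describe the method for one group, rescaled so that $\sigma_i=1$, $\nu_i^2=r$ and $|\theta_i|\le M$. With several groups we multiply the group-wise prdes.

Let $\mathbb E_0$ and $\|\cdot\|$ denote expectation and $L_2$ norm under zero means. Identify a prde with $q=\hat p/p_{\boldsymbol 0}$, so that $\mathbb E_0(q\mid\boldsymbol X)=1$. For a function $f$ of one coordinate, let $f^\otimes=\prod_if(x_i,y_i)$ and $Tf=\mathbb E_0(f\mid X)$. Put
$$\lambda=(1+b^2/r)^{1/2},\qquad Z=(X+bY/r)/\lambda,\qquad k_\theta=\exp\{\lambda\theta Z-\theta^2(1+b/r)/2\}.$$
Under $\mathbb E_0$, the variables $X$ and $Z$ are standard normal with correlation $1/\lambda$. For one coordinate, $A(\theta,q)=\mathbb E_0(k_\theta q^a)$.

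To a prior $\pi$ on $[-M,M]$ attach the function $v\propto\int k_\theta\,\pi(d\theta)$, and define
$$m_v=(Tv^{1/b})^b,\qquad q_v=v^{1/b}/Tv^{1/b},\qquad g_v=m_vq_v=v\,q_v^a .\tag{3.1}$$
We scale $v$ so that $\mathbb E_0m_v=1$, and denote the set of all such $v$ by $\mathcal V$. Then $q_v$ is the prde (2.1), and $g_v$ is a joint density with conditional $q_v$ and marginal $m_v$. We call $m_v$ the *$\alpha$-marginal*. For KL loss it is the usual marginal.

Let $G$ be the empirical distribution of $\boldsymbol\theta$. Call $\pi$ *balanced* for $G$ if
$$A(\theta,q_v)\,\pi(d\theta)\propto G(d\theta).\tag{3.2}$$
This is a conditional analogue of the fixed-point equation for the Augustin mean in information theory [15]. The next result is proved in section 6.2.

**Theorem 3.1.** *Let $\alpha<1$, $n\ge2$ and $\boldsymbol\theta\in[-M,M]^n$.*

*(a) Exactly one prior $\pi_G$ is balanced for $G$. Its Bayes prde minimizes $\mathcal R(\boldsymbol\theta,\cdot)$ among prdes of the form $q^\otimes$.*

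*(b) $\mathcal R(\boldsymbol\theta,\hat p_{\pi_G})\le\mathcal R^*(\boldsymbol\theta)+C\log n$. With several groups of sizes $n_j\geq2$, the product of these prdes is within $C\sum_j\log n_j$ of $\mathcal R^*(\boldsymbol\theta)$.*

*(c) If $\alpha\ne-1$, there are $c>0$ and a two-point distribution $G$ with rational weights such that $\mathcal R(\boldsymbol\theta,\hat p_G)\ge\mathcal R^*(\boldsymbol\theta)+cn$ for all $n$ and all $\boldsymbol\theta$ with empirical distribution $G$.*

By (c), even exact knowledge of $G$ can lead to linear regret if $G$ is used as the prior. We aim at $\pi_G$ instead. On the samples that govern the risk, the data follow the $\alpha$-marginal of $\pi_G$ on average over coordinates. We can therefore learn $\pi_G$ without solving (3.2).

Put $\delta=n^{-1/2}$ and $\omega=\exp\{(\log n)^{2/3}\}$. Fix a maximal subset $\mathcal N\subset\mathcal V$ whose points are at $L_2$ distance at least $\delta/\omega$ from one another. It is finite because $\mathcal V$ is totally bounded. Retain the priors with nearly maximal $\alpha$-marginal likelihood:
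$$\mathcal C(\boldsymbol x)=\Big\{v\in\mathcal N:\ \log m_v^\otimes(\boldsymbol x)\ge\max_{v'\in\mathcal N}\log m_{v'}^\otimes(\boldsymbol x)-(\log n)^3\Big\}.$$
The proposed prde is
$$\hat q=\frac{1-n^{-1}}{|\mathcal C(\boldsymbol x)|}\sum_{v\in\mathcal C(\boldsymbol x)}q_v^\otimes+\frac{n^{-1}}{|\mathcal N|}\sum_{v\in\mathcal N}q_v^\otimes .\tag{3.3}$$
Averaging over a net is a device of Yang and Barron [21]. The restriction to $\mathcal C(\boldsymbol x)$ produces the sharp rate and constant.

## 4 Theory Results

Write
$$\ell_n=\frac{\log n}{\log\log n},\qquad \kappa_\alpha(r)=\frac1{4b}\log\Big(1+\frac{b^2}r\Big).$$
Our main result is proved in sections 6.3 and 6.4.

**Theorem 4.1.** *Fix $\alpha<1$ and $M>0$. As $\min_jn_j\to\infty$, with no restriction on $J$,*
$$\mathrm{Reg}_\alpha(M)=(1+o(1))\sum_{j=1}^J\kappa_\alpha(r_{(j)})\,\ell_{n_j}^2 ,\tag{4.1}$$
*and the product of the prdes (3.3) attains this value.*

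The constant is $\frac14\log(1+1/r)$ for KL loss and $\frac12\log\{1+1/(4r)\}$ for Hellinger loss. It arises as follows. About $\ell_n$ Hermite coefficients of $v$ are large enough to affect the forecast. The past reveals the $k$th coefficient with an error $\lambda^k$ times larger than the forecast can tolerate. Thus about $\prod_{k\le\ell_n}\lambda^k$ distinguishable forecasts remain possible, and hedging among them costs $b^{-1}$ times the logarithm of their number.

Neither the loss nor the bound $M$ has to be chosen in advance.

**Corollary 4.2.** *There is a prde, depending on neither $\alpha$ nor $M$, that attains (4.1) for every $\alpha<1$ and every $M>0$.*

Beyond $\alpha=1$ the answer to Robbins' question is negative, however small the range of the means.

**Theorem 4.3.** *For every $\alpha>1$ and $M>0$ there are $c,C>0$ such that $cn\le\mathrm{Reg}_\alpha(M)\le Cn$ for all $n$ and all groupings.*

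The lower bounds in Theorems 4.1 and 4.3 hold even if the oracle must use one i.i.d. prior per group.

When the variances do not repeat, the natural benchmark is the best single prior. The last result treats this case and allows unbounded means.

**Theorem 4.4.** *Fix $\alpha<1$. For all large $n$, all $\sigma_i,\nu_i\in[1/V,V]$ and all $R\ge1$, there is a prde $\tilde p$ such that, for every $\boldsymbol\theta\in\mathbb R^n$,*
$$\mathcal R(\boldsymbol\theta,\tilde p)-\inf_\pi\mathcal R(\boldsymbol\theta,\hat p_\pi)\le C\big[\log^2n+R\log^{3/2}n+\#\{i:|\theta_i|>R\}\log n\big].$$
*Here $C=C(\alpha,V)$ and $\pi$ ranges over all priors on $\mathbb R$. For fixed $S>0$, the choice $R=n^{1/3}(\log n)^{-1/6}$ gives regret $O(n^{1/3}\log^{4/3}n)$ on $\{n^{-1}\sum\theta_i^2\le S\}$. In the homoskedastic model, every prde has worst-case regret at least $cn^{1/3}$ on this set.*

The moment condition is assumption A2 of [6]. For $\alpha<1$ and bounded variances, their $\sqrt n$ rate is therefore improved while the normal priors are replaced by all priors.

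## 5 Discussion and Future Work

For bounded Gaussian means, sublinear regret is possible below $\alpha=1$ and impossible above it. Formula (4.1) does not extend to the endpoint. Indeed $\kappa_\alpha(r)\to0$ as $\alpha\uparrow1$, whereas the quadratic regret is at least of order $\ell_n^2$ [16]. It would be interesting to describe the window $\alpha=\alpha_n\to1$.

Our results are asymptotic, and (3.3) is not designed for computation. A practical version might put a hyper-prior on $\pi$ and weight it by the $\alpha$-marginal likelihood. We have also not determined the logarithmic factors in Theorem 4.4.

## 6 Proofs

### 6.1 Preliminaries

We work with one rescaled group unless stated otherwise, and take $n$ large in asymptotic statements. Constants may change from line to line. In sections 6.1–6.5, all constants and $o(1)$ terms used for Theorem 4.1 are uniform over compact sets of $(b,r,M)\in(0,\infty)^3$.

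Let $h_k$ be the orthonormal Hermite polynomials and let $e_t=\exp(tZ-t^2/2)$. Then
$$e_t=\sum_{k\ge0}\frac{t^k}{\sqrt{k!}}\,h_k(Z),\qquad T\{h_k(Z)\}=\lambda^{-k}h_k(X).\tag{6.1}$$
Put $L=\lambda M$, and let $\mathcal U$ be the set of mixtures $\int e_t\,\mu(dt)$ with $\mu$ a probability measure on $[-L,L]$. Since $k_\theta=e_{\lambda\theta}\exp\{-ab\theta^2/(2r)\}$,
$$\mathcal V=\{u/B(u):u\in\mathcal U\},\qquad B(u):=\mathbb E_0(Tu^{1/b})^b .$$

Call a positive function $f$ *tame* if $|\log f(x,y)|\le C(1+|x|+|y|)$, with $C$ independent of $n$ and of the prior. Products, fixed powers, maxima, minima, $T$ and $\mathbb E_0$ preserve tameness. Members of $\mathcal U$ are tame, and hence so are $v,m_v,q_v,g_v$.

Put $d(f,f')=\|\log f-\log f'\|$. Write $x\lesssim y$ when $x\le e^{C\sqrt{\log n}}(y+n^{-5})$. This relation is transitive, and $e^{C\sqrt{\log n}}$ is eventually smaller than every fixed positive power of $\omega$.

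**Lemma 6.1.** *Let $f,f',w$ be tame and fix $\gamma\ne0$.*

*(i) $\|w(f^\gamma-f'^\gamma)\|\lesssim d(f,f')\lesssim\|w(f^\gamma-f'^\gamma)\|$.*

*(ii) $d(Tf,Tf')+d(\mathbb E_0f,\mathbb E_0f')\lesssim d(f,f')$. For $v,v'\in\mathcal V$,*
$$d(m_v,m_{v'})+d(q_v,q_{v'})\lesssim d(v,v')\lesssim d(g_v,g_{v'}).$$

*(iii) If $\mathbb E_0w=\mathbb E_0wf=1$ and $d(f,1)\lesssim\delta/\omega$, then $(\mathbb E_0wf^\gamma)^n\le e$.*

*Proof.* On the set $|x|+|y|\le C'\sqrt{\log n}$, the mean value theorem shows that the two integrands in (i) agree within a factor $e^{C\sqrt{\log n}}$. Off this set both have norm at most $n^{-5}$ if $C'$ is large.

The first claim of (ii) follows from (i), because $T$ and $\mathbb E_0$ are $L_2$ contractions. The second then follows from (3.1) and the identities $m_v=Tg_v$ and $v=m_v^ag_v^b$.

For (iii), Taylor's theorem gives $wf^\gamma\le w+\gamma w(f-1)+w'^2(f-1)^2$ with $w'$ tame. By (i), the expectation is at most $1+1/n$. ∎

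### 6.2 Proof for Theorem 3.1

Map a prior on the support of $G$ to the normalization of $G(d\theta)/A(\theta,q_v)$. This is a continuous self-map of a simplex, so Brouwer's theorem gives a balanced prior. Denote its functions by $v_0,m_0,q_0,g_0$.

Define the probability densities $Q_i=k_{\theta_i}q_0^a/A(\theta_i,q_0)$, and let $Q$ be their product law. For every prde $q$,
$$\mathcal R(\boldsymbol\theta,q)-\mathcal R(\boldsymbol\theta,q_0^\otimes)=b^{-1}\Phi_a^Q\{\log(q_0^\otimes/q)\}.\tag{6.2}$$
By (3.2), $n^{-1}\sum_iQ_i$ is proportional to $v_0q_0^a=g_0$. Both are probability densities, so they are equal. The arithmetic–geometric mean inequality now gives, for $f\ge0$,
$$\mathbb E_Qf^\otimes\le(\mathbb E_0g_0f)^n .\tag{6.3}$$

*(a)* Put $s=\max(a,1/2)\in(0,1)$. From (6.2), $\Phi_a\ge\Phi_s$ and (6.3),
$$\mathcal R(\boldsymbol\theta,q^\otimes)-\mathcal R(\boldsymbol\theta,q_0^\otimes)\ge-\frac n{bs}\log\mathbb E_0\{g_0(q/q_0)^s\}.\tag{6.4}$$
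As $\mathbb E_0(g_0q/q_0)=1$, the right side is positive unless $q=q_0$ almost everywhere. This proves optimality.

If $q_v=q_{v'}$, then $v/v'$ is both a function of $Z$ and a function of $X$, and so is constant. The two priors then agree, by uniqueness of Laplace transforms. Hence the balanced prior is unique.

*(b)* Let $q$ be invariant. In (6.2) we may replace $Q$ by its average over permutations. With $\xi_j=(x_j,y_j)$, the density of this average relative to $g_0^\otimes$ is
$$\Lambda=\frac{n^n}{n!}\operatorname{per}(P),\qquad P_{ji}=\frac{Q_i(\xi_j)}{n\,g_0(\xi_j)} .$$
Each row of $P$ sums to one. Let $P_j^*=\max_iP_{ji}$ and $d_j=\lfloor1/P_j^*\rfloor$.

Brègman's theorem [2] bounds the permanent of a 0–1 matrix with row sums $d_j$ by $\prod_j(d_j!)^{1/d_j}$. We extend it by convexity, as in Soules [18]. Row $j$ of $P$ is a probability vector with entries at most $1/d_j$. It is therefore a convex combination of uniform vectors on sets of size $d_j$. By multilinearity,
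$$\operatorname{per}(P)\le\prod_j(d_j!)^{1/d_j}/d_j .$$
The bounds $d!\le e\,d^{d+1/2}e^{-d}$ and $n^n/n!\le e^n$ yield
$$\Lambda\le\exp\sum_jt_j,\qquad t_j=\frac{1+\log d_j}{d_j}\le\min\{1,\ 2(1+\log n)P_j^*\}.$$
Under $g_0^\otimes$ the $t_j$ are i.i.d., and $\mathbb EP_j^*=n^{-1}\mathbb E_0\max_iQ_i\le C/n$ by tameness. Hence, with $\gamma=1/(1-s)$,
$$\mathbb E\Lambda^\gamma\le(1+e^\gamma\,\mathbb Et_1)^n\le n^C .$$
Since $q/q_0^\otimes$ has mean one under $g_0^\otimes$, Hölder's inequality gives
$$\mathbb E_Q(q/q_0^\otimes)^s\le(\mathbb E\Lambda^\gamma)^{1/\gamma}\le n^C .$$
Together with (6.2) and $\Phi_a\ge\Phi_s$, this proves (b). With several groups, $\Lambda$ is a product of independent factors of the same form.

*(c)* Let $G$ put a rational mass $\varepsilon$ at $M$ and the rest at $0$. As $\varepsilon\to0$, the one-coordinate values $A(0,\hat p_G)$ and $A(M,\hat p_G)$ tend to $1$ and $\exp\{-abM^2/(2r)\}\ne1$. For small $\varepsilon$, therefore, $G\ne\pi_G$. Neither prior depends on $n$, so (6.4) and $\mathcal R^*(\boldsymbol\theta)\le\mathcal R(\boldsymbol\theta,q_0^\otimes)$ give (c). ∎

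### 6.3 Proof for Theorem 4.1: Upper Bound

We first count the net points whose $\alpha$-marginals are close to a given one. Hermite truncation of mixture differences is also used by Chen and Wu [3]. The difficulty here is that $T$ acts on $v^{1/b}$, which need not be well approximated by polynomials of degree $\ell_n$. We use the monotonicity of $v\mapsto v^{1/b}$ instead.

**Lemma 6.2.** *We have $\log|\mathcal N|\le\log^2n$. Uniformly in $v_0\in\mathcal V$, the set*
$$\mathcal N(v_0)=\{v\in\mathcal N:\|\sqrt{m_v}-\sqrt{m_{v_0}}\|\le\delta\omega\}$$
*has at most $N$ elements, where $\log N=(\frac12+o(1))\,\ell_n^2\log\lambda$.*

*Proof.* Let $K$ be the least integer with $\sum_{k>K}L^{2k}/k!\le\delta^2\omega^{-6}$. Stirling's formula gives $K\sim\ell_n$. Let $\Pi$ be the projection onto the span of $h_0(Z),\dots,h_K(Z)$. By (6.1), on $\mathcal V$,
$$\|v-\Pi v\|\le C\delta\omega^{-3}.$$
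The projections of the net points are thus $\delta/(2\omega)$-separated in a bounded subset of $\mathbb R^{K+1}$. Hence $|\mathcal N|\le(C\omega/\delta)^{K+1}\le\exp(\log^2n)$.

Take distinct $v,v'\in\mathcal N$. Put $F=v^{1/b}$, $F'=v'^{1/b}$ and $D=\|v-v'\|\ge\delta/\omega$. Pointwise, $(F-F')(v-v')\ge w^2(v-v')^2$ for a tame $w$. Using Lemma 6.1(i) in the first and last steps,
$$\begin{aligned}e^{-C\sqrt{\log n}}D^2&\le\langle F-F',v-v'\rangle\\&\le\|\Pi(F-F')\|\,D+C\delta\omega^{-3}\|F-F'\|\\&\le D\big\{\|\Pi(F-F')\|+e^{C\sqrt{\log n}}\delta\omega^{-3}\big\}.\end{aligned}$$
It follows that $\|\Pi(F-F')\|\ge\delta\omega^{-2}$. So some Hermite coefficient of $F-F'$ of order at most $K$ has modulus at least $\delta\omega^{-3}$.

Now let $v\in\mathcal N(v_0)$ and $F_0=v_0^{1/b}$. By Lemma 6.1(i),
$$\|T(F-F_0)\|=\|m_v^{1/b}-m_{v_0}^{1/b}\|\le\delta\omega^2 .$$
By (6.1), the $k$th coefficient of $F-F_0$ lies in $[-\delta\omega^2\lambda^k,\delta\omega^2\lambda^k]$. Split this interval into at most $3\omega^5\lambda^k$ pieces shorter than $\delta\omega^{-3}$. Each resulting cell in $\mathbb R^{K+1}$ corresponds to at most one net point. We may therefore take $N=\prod_{k=0}^K3\omega^5\lambda^k$, and $K\log\omega=o(\ell_n^2)$ finishes the proof. ∎

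Fix $\boldsymbol\theta$ and take $v_0,Q$ from section 6.2. Choose $v_1\in\mathcal N$ with $\|v_1-v_0\|\le\delta/\omega$, and write $m_1,q_1$ for its functions. By Lemma 6.1, $d(m_1,m_0)+d(q_1,q_0)\lesssim\delta/\omega$.

Put $t=\frac12\log^3n$. Markov's inequality and (6.3) give
$$\begin{aligned}Q(m_v^\otimes>e^tm_0^\otimes)&\le e^{-t}&&(v\in\mathcal N),\\Q(m_1^\otimes<e^{-t}m_0^\otimes)&\le e^{-t}\{\mathbb E_0(m_0^2/m_1)\}^n\le e^{1-t},\\Q(m_v^\otimes\ge e^{-3t}m_0^\otimes)&\le e^{3t/2}(\mathbb E_0\sqrt{m_vm_0})^n\le e^{(3t-\omega^2)/2}\le e^{-t}&&(v\in\mathcal N\setminus\mathcal N(v_0)).\end{aligned}$$
The second line uses Lemma 6.1(iii). Outside these events we have $v_1\in\mathcal C(\boldsymbol X)\subset\mathcal N(v_0)$. Their union has probability at most $(2|\mathcal N|+e)e^{-t}$.

It follows from (3.3) that $\hat q\ge q_1^\otimes/H$, where $H=n|\mathcal N|$ on that union and $H=2N$ off it. Let $\gamma=\max(1,-a)$. Since $\log|\mathcal N|=o(t)$,
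$$\mathbb E_QH^{2\gamma}\le(2N)^{2\gamma}+1 .$$
By (6.3) and Lemma 6.1(iii), applied with $w=g_0$ and $f=q_1/q_0$, we also have $\mathbb E_Q(q_0^\otimes/q_1^\otimes)^{2\gamma}\le e$. The Cauchy–Schwarz inequality yields
$$\Phi_a^Q\{\log(q_0^\otimes/\hat q)\}\le\gamma^{-1}\log\mathbb E_Q(q_0^\otimes/\hat q)^\gamma\le\log N+C .$$
Since $\kappa_\alpha(r)=(\log\lambda)/(2b)$, identity (6.2) gives, uniformly in $\boldsymbol\theta$,
$$\mathcal R(\boldsymbol\theta,\hat q)\le\mathcal R(\boldsymbol\theta,q_0^\otimes)+(1+o(1))\,\kappa_\alpha(r)\,\ell_n^2 .\tag{6.5}$$
Sum over the groups and apply Theorem 3.1(b), noting that $\log n=o(\ell_n^2)$. ∎

### 6.4 Proof for Theorem 4.1: Lower Bound

As in [16], we pass from fixed means to i.i.d. means. Suppose a prde $q$ has worst-case regret $\Delta<\infty$. Then $\mathcal R(\boldsymbol\theta,q)\le\mathcal R(\boldsymbol\theta,q_v^\otimes)+\Delta$ for all $\boldsymbol\theta\in[-M,M]^n$ and $v\in\mathcal V$. Apply the monotone map $x\mapsto e^{-abx}$, integrate against the i.i.d. prior belonging to $v$, and invert the map. If $a=0$, integrate directly. By (3.1),
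$$\Delta\ge b^{-1}\Phi_a^{g_v^\otimes}\{\log(q_v^\otimes/q)\}\qquad(v\in\mathcal V).\tag{6.6}$$
This holds for every $\alpha\ne1$. We now construct many priors whose $m_v$ cannot be distinguished but whose $g_v$ can.

**A family of priors.** Fix $\eta\in(0,1)$. Let $K=\lfloor(1-\eta)\ell_n\rfloor$ and $t_i=iL/K$ for $0\le i\le K$. Then $\sqrt{K!}=n^{(1-\eta)/2+o(1)}$, while $C^K$ and $\omega$ are $n^{o(1)}$.

The span of the $e_{t_i}$ has dimension $K+1$. Proceeding from $k=K$ downwards, choose orthonormal $\psi_1,\dots,\psi_K$ in this span with $\psi_k\perp h_0(Z),\dots,h_{k-1}(Z)$. Then $\mathbb E_0\psi_k=0$ and $\|T\psi_k\|\le\lambda^{-k}$.

Let $f=\sum_i\beta_ie_{t_i}$, and let $\sum_kl_{ik}t^k$ be the $i$th Lagrange polynomial for the nodes $t_0,\dots,t_K$. By (6.1), $\beta_i=\sum_kl_{ik}\sqrt{k!}\,\langle f,h_k(Z)\rangle$. Moreover,
$$\sum_k|l_{ik}|\le\frac{(1+L)^K(K/L)^K}{i!\,(K-i)!}\le C^K .$$
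Therefore
$$\max_i|\beta_i|\le n^{(1-\eta)/2+o(1)}\|f\| .\tag{6.7}$$

Put $\zeta=n^{-\eta/4}$ and define
$$u_*=1-\zeta+\frac\zeta{K+1}\sum_{i=0}^Ke_{t_i},\qquad u_c=u_*+\sum_{k=1}^Kc_k\psi_k .$$
Here $c_k$ ranges over the integer multiples of $\delta\omega^2$ with $|c_k|\le\delta\omega^{-2}\lambda^k$. There are between $\omega^{-4}\lambda^k$ and $3\lambda^k$ choices of $c_k$. The number $N$ of vectors $c$ thus satisfies
$$\log N=(\tfrac12+o(1))K^2\log\lambda .$$

We have $\|u_c-u_*\|\le n^{-1/2+o(1)}$. By (6.7), the perturbation changes each mixing weight by at most $n^{-\eta/2+o(1)}<\zeta/(K+1)$, and it preserves the total mass. Hence $u_c=1-\zeta+\zeta u'$ for some $u'\in\mathcal U$. In particular $u_c\in\mathcal U$. Write $m_c,q_c,g_c$ for the functions attached to $u_c/B(u_c)$, and $m_*$ for the $\alpha$-marginal when $c=0$.

**The marginals are close.** Both $u_c$ and $u_*$ are tame and lie within $\zeta e^{L|Z|}$ of $1$. By the mean value theorem, for a tame $w$,
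$$|u_c^{1/b}-u_*^{1/b}-b^{-1}(u_c-u_*)|\le\zeta w|u_c-u_*| .$$
Consequently,
$$\|T(u_c^{1/b}-u_*^{1/b})\|\le b^{-1}K\delta\omega^{-2}+\zeta\delta\,n^{o(1)}\le\delta/\omega .$$
Lemma 6.1 gives $d(m_c,m_*)\lesssim\delta/\omega$. With $s=\max(a,1/2)$ and $\gamma=1/(1-s)$, part (iii) of that lemma gives
$$\{\mathbb E_0(m_c^\gamma m_*^{1-\gamma})\}^n\le e .\tag{6.8}$$

**The joint laws are far apart.** For $c\ne c'$ we have $\|u_c-u_{c'}\|\ge\delta\omega^2$. Since $u=v/\mathbb E_0v$, Lemma 6.1 gives $\|\sqrt{g_c}-\sqrt{g_{c'}}\|\ge\delta\omega$. Partition $\mathbb R^{2n}$ into sets $S_c$ on which $g_c^\otimes$ is maximal. Then
$$\mathbb E_0\{g_c^\otimes(1-1_{S_c})\}\le\sum_{c'\ne c}(\mathbb E_0\sqrt{g_cg_{c'}})^n\le Ne^{-\omega^2/2}\le N^{-s/(1-s)} .\tag{6.9}$$

**Conclusion.** Consider $I_c=\mathbb E_0\{g_c^\otimes(q/q_c^\otimes)^s\}$. By Hölder's inequality and (6.9), the complement of $S_c$ contributes at most $N^{-s}$. On $S_c$, write the integrand as
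$$(m_*^\otimes q)^s\,\{(m_c^\gamma m_*^{1-\gamma}q_c)^\otimes\}^{1-s}.$$
By Hölder's inequality and (6.8), this part is at most $eP_c^s$, where $P_c=\mathbb E_0(m_*^\otimes q\,1_{S_c})$. The $P_c$ sum to one, so concavity gives
$$N^{-1}\sum_cI_c\le(1+e)N^{-s}\qquad\text{for every prde }q.\tag{6.10}$$
Some $I_c$ is at most this bound. By (6.6) and $\Phi_a\ge\Phi_s$, we obtain $b\Delta\ge\log N-C$.

For several groups, take the product of these families. The left side of (6.10) has the form $\mathbb E_0(Hq^s)$, and conditional Hölder, with its case of equality, gives
$$\sup_q\mathbb E_0(Hq^s)=\mathbb E_0\big[\{\mathbb E_0(H^\gamma\mid\boldsymbol X)\}^{1/\gamma}\big].\tag{6.11}$$
Expressions of this type appear in the conditional regret–capacity theorem of [1]. Since $H$ factorizes over groups, so does (6.11). The group-wise lower bounds therefore add:
$$\Delta\ge\{(1-\eta)^2+o(1)\}\sum_j\kappa_\alpha(r_{(j)})\,\ell_{n_j}^2 .$$
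Let $\eta\downarrow0$. ∎

### 6.5 Proof for Corollary 4.2

In each rescaled group, mix the prdes (3.3) built for $b=k/n$ and bound $M'$, over all integers $k,M'\ge1$. Use the weights $\{k(k+1)M'(M'+1)\}^{-1}$, and call the result $\bar q$.

Fix $b>0$ and $M$. Let $b'=\lceil nb\rceil/n$, and let $\hat q'$ be the component for $(b',\lceil M\rceil)$. Its weight is at least $cn^{-2}$. Write $\mathcal R_b$ to show the loss, and let $q_0$ be the balanced prde for $b$. As $b\mathcal R_b=\Phi_{1-b}$ is nondecreasing in $b$,
$$\begin{aligned}b\,\mathcal R_b(\boldsymbol\theta,\bar q)&\le b'\mathcal R_{b'}(\boldsymbol\theta,\hat q')+C\log n\\&\le b'\mathcal R_{b'}(\boldsymbol\theta,q_0^\otimes)+(1+o(1))\,b\,\kappa_\alpha(r)\,\ell_n^2 .\end{aligned}$$
The second step uses (6.5) and Theorem 3.1(a) for $b'$.

In one coordinate, the ratio of the true density to the balanced prde is tame. The cumulant generating function of its logarithm thus has a locally bounded second derivative, so $\Phi_s$ is locally Lipschitz in $s$. Hence
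$$b'\mathcal R_{b'}(\boldsymbol\theta,q_0^\otimes)\le b\,\mathcal R_b(\boldsymbol\theta,q_0^\otimes)+Cn(b'-b),$$
and $n(b'-b)\le1$. Thus $\bar q$ satisfies (6.5), and we conclude as before. ∎

### 6.6 Proof for Theorem 4.3

The prde $p_{\boldsymbol 0}$ has $\mathcal R=\sum_i\theta_i^2/(2\nu_i^2)$, which gives the upper bound.

For the lower bound, note that $b<0$ and $a>1$. Inequality (6.6) reads
$$\Delta\ge|ab|^{-1}\log\mathbb E_0(v^\otimes q^a).$$
For positive $f$, Hölder's inequality applied to $\mathbb E_0(q\mid\boldsymbol X)=1$ gives $\mathbb E_0(fq^a\mid\boldsymbol X)\ge\{\mathbb E_0(f^{1/b}\mid\boldsymbol X)\}^b$. Hence, for $v_j=u_j/B(u_j)$ with $u_1,u_2\in\mathcal U$,
$$\{\mathbb E_0(v_1^\otimes q^a)\,\mathbb E_0(v_2^\otimes q^a)\}^{1/2}\ge\mathbb E_0\{(\sqrt{v_1v_2})^\otimes q^a\}\ge\Big\{\frac{B(\sqrt{u_1u_2})}{\sqrt{B(u_1)B(u_2)}}\Big\}^n.\tag{6.12}$$
It suffices to make the last ratio exceed one.

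Choose $k$ with $a\lambda^{-2k}\le1/2$. Let $\mu_1$ and $\mu_2$ put mass $2^{1-k}\binom ki$ at $iL/k$, for even and odd $i\in\{0,\dots,k\}$ respectively. These probability measures have equal moments of every order below $k$. Put
$$\psi_j=\int(e_t-1)\,\mu_j(dt),\qquad\psi=\psi_1-\psi_2\ne0,\qquad u_j=1+\varepsilon\psi_j\in\mathcal U ,$$
where $0<\varepsilon\le1/2$. By (6.1), $a\|T\psi\|^2\le\|\psi\|^2/2$.

Let $f$ be $\log u_1$, $\log u_2$ or their average. Then $e^f$ is tame, and the first three $\varepsilon$-derivatives of $f$ are dominated by a tame function. We may therefore expand under the integrals:
$$\log B(e^f)=\mathbb E_0f-\tfrac12(\mathbb E_0f)^2+\frac{\|f\|^2-a\|Tf\|^2}{2b}+O(\varepsilon^3).$$
In the logarithm of the ratio in (6.12), the terms $\mathbb E_0f$ cancel, and $(\mathbb E_0f)^2=O(\varepsilon^4)$. What remains is
$$\frac{\varepsilon^2(\|\psi\|^2-a\|T\psi\|^2)}{8|b|}+O(\varepsilon^3)\ge\frac{\varepsilon^2\|\psi\|^2}{16|b|}-C\varepsilon^3 .$$
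This is positive for a small fixed $\varepsilon$.

The choices of $k$ and $\varepsilon$, and the resulting bound, are uniform over variances in the allowed compact set. With several groups, the right side of (6.12) is the product of the group-wise factors. Hence $\Delta\ge cn$. ∎

### 6.7 Proof for Theorem 4.4

**A finite list of prdes.** Let $D=C_0\sqrt{\log n}$, with $C_0$ chosen below. Cover $[-R-D,R+D]$ by $O(1+R/D)$ disjoint intervals of length $D$. Fix one interval, with centre $x_0$. Let $x$ lie in it and let $|y-x|\le2D$. For a prior $\pi$ and a coordinate $i$, put
$$U(y)=\int\exp\Big\{-\frac{(x-\theta)^2}{2\sigma_i^2}-\frac{b(y-\theta)^2}{2\nu_i^2}\Big\}\pi(d\theta).$$
Write $U=U_-+U_0+U_+$ according as $\theta$ lies to the left of, inside, or to the right of $[x_0-C_1D,x_0+C_1D]$.

If $\theta>x_0+C_1D$ and $y'\in[y+D,y+2D]$, then $(\theta-y)^2-(\theta-y')^2\ge(2C_1-7)D^2$. Averaging over $y'$ gives
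$$U_+(y)^{1/b}\le n^{-C_2}\int_{\mathbb R}U(y')^{1/b}\,dy' ,$$
where $C_2$ can be made arbitrarily large by increasing $C_1$. The same holds for $U_-$. At each $y$, either $U\le(1+1/n)U_0$ or $U\le(n+1)(U_-+U_+)$. Therefore
$$\hat p_{\pi,i}(y|x)\le(1+C/n)\,\frac{U_0(y)^{1/b}}{\int_{|y'-x|\le2D}U_0(y')^{1/b}\,dy'}+n^{-3}.$$
The fraction depends on $\pi$ only through its normalized restriction to the middle interval. If that interval has no mass, the inequality holds with any local prior.

The exponent in $U_0$ is a quadratic in $(\theta-x_0)/(C_1D)\in[-1,1]$ with coefficients $O(\log n)$. Truncate the exponential series at a sufficiently large multiple of $\log n$. This gives relative error at most $1/n$ and a polynomial whose absolute coefficients sum to $n^{O(1)}$. The kernel itself is at least $n^{-O(1)}$.

Consequently, suppose the first $O(\log n)$ rescaled moments of two local priors agree to within a sufficiently high power of $1/n$. Then their values of $U_0$ agree within a factor $1+C/n$, for all $i,x,y$ under consideration. Thus $\exp(C\log^2n)$ representative priors per interval suffice.

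Each choice of one representative per interval defines coordinate densities through the fraction above, set to zero for $|y-x|>2D$. For uncovered $x$, define them arbitrarily. Mix each with the density $\frac12e^{-|y-x|}$, giving the latter weight $1/n$. We obtain a list of product prdes $\prod_i\bar p_i$ whose log-cardinality is at most $C(1+R/D)\log^2n$. For every $\pi$, some member satisfies, for all $i$,
$$\hat p_{\pi,i}\le(1+C/n)\,\bar p_i\qquad\text{on }\{|x|\le R+D,\ |y-x|\le2D\}.\tag{6.13}$$
Here the Laplace component has absorbed the term $n^{-3}$. Every member also satisfies $p_{\theta_i}/\bar p_i\le Cne^{|y-x|}$ everywhere.

**Risk comparison.** The last bound shows that each coordinate has $\mathcal R(\theta_i,\bar p_i)\le C\log n$, with $C$ independent of $C_0$. This handles the coordinates with $|\theta_i|>R$.

For $|\theta_i|\le R$, let $s=\max(a,1/2)$, and let $Q$ be $P_{\theta_i}$ tilted by $(\bar p_i/p_{\theta_i})^a$. Its normalizing constant is at least $n^{-C}$. As in (6.2),
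$$\mathcal R(\theta_i,\bar p_i)-\mathcal R(\theta_i,\hat p_{\pi,i})\le(bs)^{-1}\log\mathbb E_Q(\hat p_{\pi,i}/\bar p_i)^s .$$
By (6.13), the event $E=\{|X-\theta_i|\le D,\ |Y-\theta_i|\le D\}$ contributes at most $1+C/n$ to the expectation. By Hölder's inequality, its complement contributes at most
$$n^C\big[\mathbb E_{\theta_i}\{(Cne^{|Y-X|})^{(s-a)/(1-s)}1_{E^c}\}\big]^{1-s}.$$
The constants here do not depend on $C_0$, so this is at most $1/n$ when $C_0$ is large. These coordinates therefore contribute $O(1)$ in total.

Let $\tilde p$ be the uniform mixture of the list. Its risk exceeds that of any member by at most $b^{-1}$ times the log-cardinality. This proves the oracle inequality. The bound $\#\{i:|\theta_i|>R\}\le Sn/R^2$ gives the stated rate.

**Lower bound.** Take equal variances, rescaled so that $\sigma_i=1$. Let $D$ now be a large constant and let $k=\lfloor c_0n^{1/3}\rfloor$. Set $\theta_i=(k+i)D+t_i$ with $t_i\in\{0,1\}$ for $i\le k$, and $\theta_i=0$ otherwise. These vectors obey the moment constraint if $c_0=c_0(D,S)$ is small.

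Average $\mathbb E_{\boldsymbol\theta}(\hat p/p_{\boldsymbol\theta})^s$ over all $(t_i)$. By (6.11), the supremum over $\hat p$ factorizes over coordinates. By translation invariance, each of the first $k$ coordinates contributes the same factor, which is less than one and does not depend on $D$. The others contribute one. Thus every prde has $\mathcal R\ge c_1k$ for some $(t_i)$, with $c_1>0$ independent of $D$.

For that $\boldsymbol\theta$, let $\pi$ be uniform on its distinct values. Consider a coordinate with mean $\theta$, and put $L_\vartheta=\phi(X-\vartheta;1)/\phi(X-\theta;1)$ for each atom $\vartheta$.

If $b\le1$, Minkowski's inequality applied to the normalizer in (2.1) gives $p_\theta/\hat p_\pi\le(\sum_\vartheta L_\vartheta)^{1/b}$. Then
$$b\mathcal R\le\mathbb E\log(p_\theta/\hat p_\pi)\le\frac2b\sum_{\vartheta\ne\theta}\mathbb EL_\vartheta^{1/2}.$$
If $b>1$, subadditivity gives $p_\theta/\hat p_\pi\le\sum_\vartheta L_\vartheta^{1/b}$. With $\gamma=\max(1,b-1)<b$,
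$$b\mathcal R\le\sum_{\vartheta\ne\theta}(\mathbb EL_\vartheta^{\gamma/b})^{1/\gamma}.$$
In both cases the coordinate risk is at most $C\sum_{\vartheta\ne\theta}e^{-c(\vartheta-\theta)^2}$. Summing over coordinates,
$$\mathcal R(\boldsymbol\theta,\hat p_\pi)\le Cke^{-cD^2}+Cne^{-ck^2}\le c_1k/2$$
for large $D$ and $n$. The regret is therefore at least $c_1k/2$. ∎
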